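# Fourth-Root Regret Bounds for Top-N Recommendation with Kernels and Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to learn ranked lists of $b$ out of $n$ items when contexts may react to earlier clicks. The position effects $p(i)$ are known, the relevance function has bounded kernel norm, and clicks within a list are conditionally independent. The guarantee of CGPRANK for this problem is linear in the information gain $\gamma$, exponential in the information gain of one list, and inversely proportional to $p(b)$. We propose TIERRANK, whose regret over $T$ rounds is, with high probability and up to logarithmic factors, at most

$$\sqrt{T\gamma\,\Psi(\gamma)}+P_b\gamma,\qquad \Psi(\gamma)=\max_{k\le b}P_k\sqrt{\min\{n/k,\gamma\}},\qquad P_k=\sum_{i\le k}p(i).$$

The leading term never exceeds $\gamma^{3/4}\sqrt{TP_b}$. For linear kernels of dimension $d$, we show that this rate is minimax optimal up to logarithmic factors for every profile of position effects, provided that $n\ge 2b$, that $n$ and $d$ exceed an absolute constant, and that $T\ge\max\{d^5,P_bd\}$. The result is statistical: TIERRANK takes exponential time in general.

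**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**Keywords:** Online ranking; Kernel bandits; Position-based model; Adaptive contexts; Minimax regret

## 1. INTRODUCTION

A recommender influences its own future inputs. A user who clicks on a suggested book arrives at that book's page, which becomes the context of the next recommendation. Guarantees for learning to rank should therefore hold when contexts depend on past feedback.

Vanchinathan, Nikolic, De Bona and Krause [21] gave a guarantee for arbitrary contexts. In their model, the click rate is the product of a known position effect $p(i)$ and an unknown relevance function of kernel norm at most $M$. Their main theorem bounds the regret of CGPRANK, up to logarithmic factors, by

$$\frac{\sqrt{Tb\,\gamma_{Tb}}}{p(b)}\Big(Me^{\gamma_b}+\sqrt{\gamma_{Tb}}\Big),\tag{1}$$

where $\gamma_N$ is the maximal information gain of $N$ observations. This bound pays for three things. First, every slot is treated as if it were as noisy as the last, which costs $1/p(b)$. Second, a list is chosen before any of its clicks are seen, which costs $e^{\gamma_b}$. Third, confidence intervals must hold for adaptively collected data, which costs the second factor $\sqrt{\gamma_{Tb}}$.

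We propose an algorithm, TIERRANK, that removes the first two costs and reduces the third. Let $P=\sum_i p(i)$. Up to logarithmic factors, its regret is at most

$$\sqrt{TP\gamma}\,\big(M+\gamma^{1/4}\big)+P(M^2+\gamma),\qquad \gamma=\max\{1,\gamma_{\lceil TP\rceil}\}.$$

The full bound is finer: positions near rank $k$ pay $\min\{n/k,\gamma\}^{1/4}$ in place of $\gamma^{1/4}$. The price of adaptive contexts is thus the fourth root of the number of items *per slot*. The analysis assumes that the clicks in a list are conditionally independent, or satisfy the weaker condition (2) below. The algorithm is not computationally efficient.

We also prove a lower bound for linear kernels and Bernoulli clicks. It matches the upper bound up to logarithmic factors for every position profile, when $n\ge2b$, $n$ and the dimension exceed a constant, and the horizon is polynomially large.

## 2. RELATED WORK

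Our results draw on four lines of research. Rates in this section omit logarithmic factors.

**Kernel bandits.** CGPRANK extends GP-UCB [18] and its contextual and batch versions [14, 8], whose guarantees scale as $\gamma\sqrt T$. SupKernelUCB [20] achieves $\sqrt{\gamma T}$ for single items, but its analysis needs contexts that do not depend on past noise. For adaptive designs, the factor $\sqrt\gamma$ in the confidence width cannot be removed in general [15, 10].

**Adaptive action sets.** The closest work is that of Jin [12]. For a *single* item and a $d$-dimensional linear model, Jin shows that the minimax regret at long horizons is $\min\{n,d\}^{1/4}\sqrt{dT}$, improving on the rate $d\sqrt T$ of [1]. We take three ideas from that paper:

- experts indexed by short sequences of "repairs" to a ridge estimate;
- a master algorithm that adds the confidence width to each expert's reward;
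- for the lower bound, a Gaussian action correlated with the learner's estimation error.

For $b=1$ and a linear kernel, our rate is Jin's. Our contribution is the dependence on the list size and position effects in both bounds, and the extension of the upper bound to kernels.

**Bandits for sets and lists.** Slates with expert advice go back to [13], and a linear position-based model is studied in [9]. For linear relevance and $p\equiv1$, the best bounds that we know for adaptive contexts are the following.

| Method | Regret |
|---|---|
| C²UCB, analyzed by Takemura et al. [19] | $d\sqrt{bT}+db$ |
| SquareCB.Comb, Qin and Zhang [16] | $(nb)^{1/2}\sqrt{dT}$ |
| TIERRANK | $\min\{(nb)^{1/4}\sqrt{dT},\ d^{3/4}\sqrt{bT}\}+db$ |

The two earlier methods are efficient given suitable oracles and cover more general constraints. The second also allows dependent rewards within a round. The lower bound of [19] uses exponentially many items, as noted in [16], so it does not conflict with our result.

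**Tools.** We fill the list from the top, as in ranked bandits [17], and weight observations by their variance, as is done for cascading bandits [22]. Lists are sampled by randomized pipage rounding [2, 6]. Negative correlation has been used before to control semi-bandit estimators, for example in [23]. Our master is a variant of EXP4 [3]. It combines a regularized kernel estimator as in [4, 11], a variance bonus as in [24], and the quadratic behind Catoni's estimator [5].

## 3. PROBLEM STATEMENT

We use the model of [21]. In round $t=1,\dots,T$, the environment presents a context $\mathbf z_t\in\mathcal Z$ and a set $\mathcal S_t\subseteq\mathcal S$ with $b\le|\mathcal S_t|\le n$. The environment is *adaptive*: its choice may be randomized, and may depend on the relevance function and on all earlier rounds. The learner shows distinct items $\mathcal L_t=[s_t^{[1]},\dots,s_t^{[b]}]$ from $\mathcal S_t$ and observes $y_t^{[1]},\dots,y_t^{[b]}\in[0,1]$.

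The position effects $1=p(1)\ge\dots\ge p(b)>0$ are known. The relevance $r:\mathcal S\times\mathcal Z\to[0,1]$ is unknown. We formalize the absence of interactions within a list as

$$\mathbb E\big[y_t^{[i]}\,\big|\,\text{earlier rounds},\mathbf z_t,\mathcal S_t,\mathcal L_t,y_t^{[1]},\dots,y_t^{[i-1]}\big]=p(i)\,r(s_t^{[i]},\mathbf z_t).\tag{2}$$

Conditionally independent clicks satisfy (2). If $s_t^{[i]*}$ is the $i$-th most relevant item of $\mathcal S_t$, the regret is

$$R_T=\sum_{t=1}^T\sum_{i=1}^b p(i)\big(r(s_t^{[i]*},\mathbf z_t)-r(s_t^{[i]},\mathbf z_t)\big).$$

We are given a kernel $\kappa$ on item–context pairs with $\kappa(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi$ its feature map. We assume $\|r\|_\kappa\le M$ for a known $M$. The information gain is $\gamma_N=\sup\ln\det(I+\mathbf K)$, taken over kernel matrices $\mathbf K$ of $N$ points with repetitions allowed.

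Put $P_k=\sum_{i\le k}p(i)$ and $P=P_b$. Let $\gamma$ be any known number with $\gamma\ge\max\{1,\gamma_{\lceil TP\rceil}\}$. For $d\ge1$, define

$$\Psi(d)=\max_{1\le k\le b}P_k\sqrt{\min\{n/k,d\}}.$$

Taking $k=b$ for the lower estimate and using Cauchy–Schwarz for the upper one gives

$$P\le\Psi(d)\le\min\Big\{P\sqrt d,\ \big(n\textstyle\sum_ip(i)^2\big)^{1/2}\Big\}.\tag{3}$$

The notations $O^*$ and $\Theta^*$ hide logarithmic factors in $T$, $n$ and the inverse failure probability $1/\delta$.

## 4. TIERRANK APPROACH AND ANALYSIS

The design has to overcome three obstacles.

1. High and low positions call for different amounts of optimism. Section 4.1 separates them into tiers.
2. The usual kernel estimate can be wrong by about $\sqrt\gamma$ standard deviations. Section 4.2 builds a family of estimates, one of which is much more accurate.
3. Showing the whole list of one randomly chosen estimate correlates the slots, which can inflate the variance of the feedback by the list size. Section 4.3 avoids this by rounding.

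Section 4.4 sets the parameters, and Section 4.5 states the guarantees.

### 4.1 Grouping positions into tiers

Let $\mathcal K=\{1,2,4,\dots\}\cap[1,b]$. Tier $k\in\mathcal K$ consists of positions $k,\dots,\min\{2k-1,b\}$. Its position effects sum to at most $Q=k\,p(k)$, and also to at most $P$.

Each tier has its own learner, which uses only the clicks on its own positions. Tiers choose in increasing order of $k$. The *menu* of a tier is the set of items in $\mathcal S_t$ that earlier tiers have not taken.

Fix a tier and a round. Write $\phi_s=\phi(s,\mathbf z_t)$, and $f(s)=\langle f,\phi_s\rangle$ for $f\in\mathcal H$. A way of filling the tier defines an *exposure vector* $x$ indexed by the menu: $x_s=p(i)$ if $s$ is placed at position $i$, and $x_s=0$ if $s$ is not placed. Its expected reward is $x\cdot r=\sum_sx_sr(s)$.

### 4.2 Sharing feedback via repaired estimates

The tier maintains the operator $V=I+\sum p(i)\,\phi\otimes\phi$, summed over the slots it has observed. At the start of a round, set

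$$\sigma_s^2=\langle\phi_s,V^{-1}\phi_s\rangle,\qquad \omega_s=\min\{1,2\alpha\sigma_s\},$$

where $\alpha$ is a parameter. Here $\sigma_s^2$ is the Gaussian process posterior variance when $y/p(i)$ is assigned noise variance $1/p(i)$.

Following [12], an *expert* $e$ is a sequence of at most $m$ triples $(t,j,\pm)$ with $t\le T$ and $j\le n$. The set $\mathcal E$ of experts has size at most $(2nT+1)^m$. Each expert holds an estimate $\mu^e\in\mathcal H$, initially zero, and performs three steps in round $t$.

**Repair.** For each of its triples $(t,j,\pm)$, with $s$ the $j$-th menu item, it sets

$$\mu^e\leftarrow\mu^e\pm\alpha V^{-1}\phi_s/\sigma_s.\tag{4}$$

The triple is ignored if there is no such item or if $\sigma_s=0$.

**Propose.** It fills the tier in decreasing order of the score $\operatorname{clip}(\mu^e(s)+\alpha\sigma_s)$, where clip truncates to $[0,1]$. Call the resulting exposure vector $x^e$.

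**Learn.** After the feedback arrives, the tier's slots are processed in order. Suppose a slot has effect $p$, showed item $s$ and received $y$. Each $\mu^e$ is first projected, in the norm $\|f\|_V=\langle f,Vf\rangle^{1/2}$, onto $\{f:0\le f(s)\le1\}$. Then the shared operator and all estimates are updated:

$$V\leftarrow V+p\,\phi_s\otimes\phi_s,\qquad \mu^e\leftarrow\mu^e+\big(y-p\,\mu^e(s)\big)V^{-1}\phi_s.\tag{5}$$

The second update uses the new $V$.

### 4.3 Exploring with a rounded list

Experts have weights $W_e$, initially 1. Let $\pi_e=W_e/\sum_{e'}W_{e'}$ and $\bar x=\sum_e\pi_ex^e$. The point $\bar x$ lies in the convex hull $\Pi$ of the exposure vectors.

We round $\bar x$ as follows. While the current point is not a vertex of $\Pi$, take the smallest face containing it and a direction $\mathbf e_s-\mathbf e_{s'}$ parallel to that face. Move along this direction to one of the two ends of the face, with probabilities that preserve the mean. Lemma 2 shows that such a direction exists. The tier shows the resulting vertex $X$. Let $Y_s$ be the feedback for item $s$, with $Y_s=0$ if the tier did not show it.

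To evaluate the experts, define

$$\Sigma=\sum_s\bar x_s\,\phi_s\otimes\phi_s,\qquad G=\Sigma+I/T,\qquad f_e=\sum_s(x_s^e-\bar x_s)\phi_s,$$

$$Z_e=\sum_sY_s\langle G^{-1}f_e,\phi_s\rangle,\qquad v_e=\langle f_e,G^{-1}f_e\rangle,\qquad B_e=x^e\cdot\omega.$$

The variable $Z_e$ estimates the advantage of $x^e$ over $\bar x$, and $v_e$ controls its variance. With $\chi(u)=1+u+u^2/2$, the weight $W_e$ is multiplied by

$$F_e=\begin{cases}\chi(\eta Z_e)\exp(3\eta^2v_e+2\eta B_e)&\text{if }\eta^2v_e\le1/20,\\ 3/2&\text{otherwise.}\end{cases}\tag{6}$$

### 4.4 Setting the parameters

Given $\delta\in(0,1)$, let

$$\ell=\ln(5b/\delta),\qquad L=\ln(2nT+1),\qquad \bar M=\sqrt{M^2+\ell}.$$

Tier $k$ uses

$$K=\min\{n/k,\gamma\},\qquad \nu=(KL)^{1/4},\qquad \alpha=3(\bar M+\nu),\qquad m=\lfloor\gamma/(2\nu^2)\rfloor,$$

$$v=3QK,\qquad\Lambda=\bar M^2+mL,\qquad\eta=\min\Big\{\frac1{20Q},\sqrt{\frac{\Lambda}{vT}}\Big\}.$$

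**Algorithm 1: TIERRANK.** In each round $t$:

1. Observe $\mathbf z_t$ and $\mathcal S_t$.
2. For each tier in increasing order, apply the repairs (4), collect the proposals $x^e$, and fill the tier by rounding $\bar x$.
3. Show the list and observe the feedback.
4. In each tier, update the weights by (6) and perform the Learn step.

### 4.5 Regret analysis of TIERRANK

We now state our main results. They are proved in Sections 5 and 6.

**THEOREM 1.** *Under the assumptions of Section 3, against every adaptive environment, TIERRANK satisfies with probability at least $1-\delta$*

$$R_T\le C\sum_{k\in\mathcal K}\sqrt{T\,k\,p(k)\,\gamma}\,\Big(\bar M+\big(L\min\{n/k,\gamma\}\big)^{1/4}\Big)+CP\big(\bar M^2+\gamma\sqrt L\big),$$

*where $C$ is an absolute constant. In particular,*

$$R_T=O^*\Big(\sqrt{T\gamma\,\Psi(\gamma)}+M\sqrt{TP\gamma}+P(M^2+\gamma)\Big).$$

**THEOREM 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $d\ge C_0$, $n\ge\max\{2b,C_0\}$ and $T\ge d^5$, and take any position effects as in Section 3. There is a problem with $n$ items and a $d$-dimensional linear kernel in which every algorithm has*

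$$\mathbb E R_T\ge c\sqrt{Td\,\Psi(d)}$$

*for some relevance function with $\|r\|_\kappa\le3$ and some adaptive environment with conditionally independent Bernoulli clicks.*

For a $d$-dimensional linear kernel we may take $\gamma=O(d\ln(1+Tb))$. Theorem 1 with $\delta=1/T$ bounds the expected regret, since $R_T\le TP$ always. By (3), its additive term is dominated once $T\ge Pd$. This gives the following.

**COROLLARY 3.** *Under the conditions of Theorem 2, if also $T\ge Pd$, the minimax expected regret over $d$-dimensional linear problems with $M=3$ is $\Theta^*\big(\sqrt{Td\,\Psi(d)}\big)$.*

## 5. PROOF OF THE UPPER BOUND

We may assume $M^2\le T$, since otherwise $R_T\le TP\le PM^2$.

Fix a tier. Let $\mathbb E_t$ denote expectation given the earlier rounds, $\mathbf z_t$, $\mathcal S_t$ and the choices of earlier tiers in round $t$. By the tower property, the tier's clicks keep the means in (2) when we further condition on its own list and its own preceding clicks.

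Let $\mathrm{opt}$ be the largest value of $x\cdot r$ over exposure vectors on the tier's menu. Define

$$D_e=\mathrm{opt}-x^e\cdot r,\qquad \bar D=\sum_e\pi_eD_e,\qquad\bar B=\sum_e\pi_eB_e.$$

These quantities and $B_e$ lie in $[0,Q]$. We suppress the round index when it is clear.

### 5.1 Information gain and rounding

**LEMMA 1.** *Let $S=\sum_ju_j\,\phi(x_j)\otimes\phi(x_j)$ be a finite sum with $u_j\ge0$ and $\sum_ju_j\le TP$. Then $\ln\det(I+S)\le3\gamma$.*

*Proof.* Start from $A=I$ and repeat the following $N=\lceil TP\rceil$ times: choose $j$ maximizing $\|\phi(x_j)\|_{A^{-1}}$ and add $\phi(x_j)\otimes\phi(x_j)$ to $A$. Let $w\le1$ be the largest of these norms at the end.

The norms only decrease, so each step raised $\ln\det A$ by at least $\ln(1+w^2)\ge w^2/2$. Since $\ln\det A\le\gamma$, we get $Nw^2\le2\gamma$. Hence

$$\ln\det(I+S)\le\ln\det(A+S)\le\ln\det A+\operatorname{tr}(A^{-1}S)\le\gamma+Nw^2\le3\gamma.\qquad\square$$

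In particular, $\ln\det V\le3\gamma$ at all times, and $\operatorname{tr}(G^{-1}\Sigma)\le\ln\det(I+T\Sigma)\le3\gamma$.

**LEMMA 2.** *The rounding procedure is well defined. It satisfies $\mathbb E_tX=\bar x$ and $\mathbb E_tY_s=\bar x_sr(s)$. For all coefficients $c_s$ fixed before the rounding,*

$$\operatorname{Var}_t\Big(\sum_sc_sY_s\Big)\le3\sum_sc_s^2\,\bar x_s.$$

*Proof.* A face of $\Pi$ is the set of maximizers of a linear functional $a$. By the rearrangement inequality, any two of its vertices differ by a permutation within the level sets of $a$. If the face is not a point, it therefore has a vertex with unequal entries at some pair $s,s'$ with $a_s=a_{s'}$. Swapping these entries stays in the face, so $\mathbf e_s-\mathbf e_{s'}$ is parallel to it. Each move lowers the dimension of the smallest containing face, so the procedure ends.

The successive points form a martingale, which gives the two means. In every increment, the product of any two distinct coordinates is nonpositive. Martingale increments are orthogonal, so the covariance matrix of $X$ has nonpositive off-diagonal entries. Its rows sum to zero because $\sum_sX_s$ is constant. By diagonal dominance and $X_s\in[0,1]$,

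$$\operatorname{Cov}_t(X)\preceq2\operatorname{diag}(\operatorname{Var}_tX_s)\preceq2\operatorname{diag}(\bar x).$$

Given the tier's list, $\sum_sc_sY_s$ has mean $\sum_sc_sr(s)X_s$. This mean has variance at most $2\sum_sc_s^2\bar x_s$. Also given the list, the click errors are martingale differences with variances at most $X_s$. They contribute at most $\sum_sc_s^2\bar x_s$. The law of total variance completes the proof. $\square$

**LEMMA 3.** *In every round, $\sum_e\pi_ev_e\le v$.*

*Proof.* Let $g_e=\sum_sx^e_s\phi_s$. Since $f_e$ is $g_e$ minus its $\pi$-average, it suffices to bound $\sum_e\pi_e\|g_e\|_{G^{-1}}^2$. We do so in two ways.

For any $f\in\mathcal H$, Cauchy–Schwarz gives

$$\langle g_e,f\rangle^2\le\langle f,\Sigma f\rangle\sum_{s:\bar x_s>0}(x_s^e)^2/\bar x_s.$$

As $\Sigma\preceq G$ and $x_s^e\le p(k)$, it follows that $\|g_e\|_{G^{-1}}^2\le p(k)\sum_{s:\bar x_s>0}x_s^e/\bar x_s$. The $\pi$-average is at most $np(k)=Qn/k$.

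Cauchy–Schwarz also gives $\|g_e\|_{G^{-1}}^2\le Q\sum_sx_s^e\|\phi_s\|_{G^{-1}}^2$. The $\pi$-average of this is $Q\operatorname{tr}(G^{-1}\Sigma)\le3Q\gamma$. $\square$

### 5.2 One expert is accurate

The next lemma adapts Jin's repair argument to kernels and to position-dependent click noise.

**LEMMA 4.** *With probability at least $1-e^{-\ell}$, some expert $e^*$ has $D_{e^*}\le B_{e^*}$ in every round.*

*Proof.* Consider an auxiliary estimate $\mu$ that starts at zero, performs the same Learn steps, and chooses its repairs with knowledge of $r$. As long as some menu item has $|r(s)-\mu(s)|>\alpha\sigma_s$, it applies (4) with the sign of $r(s)-\mu(s)$.

We track the potential $\|r-\mu\|_V^2$, which starts at no more than $M^2$. A repair changes it by

$$-2\alpha|r(s)-\mu(s)|/\sigma_s+\alpha^2\le-\alpha^2.$$

So every round has finitely many repairs. A projection does not increase the potential, because $r$ belongs to the convex set onto which we project.

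Now consider one update (5). Just before it, put

$$g=r(s)-\mu(s),\qquad w^2=\|\phi_s\|_{V^{-1}}^2,\qquad a=1+pw^2,\qquad\xi=y-p\,r(s).$$

We have $|g|\le1$ by the projection, and $w^2\le1$. Also $|\xi|\le1$, and conditionally $\mathbb E\xi=0$ and $\mathbb E\xi^2\le p$. Expanding the square and using the Sherman–Morrison formula, the potential changes by

$$\Delta=pg^2-2g(pg+\xi)+\frac{(pg+\xi)^2w^2}{a}=-\frac{pg^2}{a}+\zeta,\qquad \zeta=\frac{\xi^2w^2-2\xi g}{a}.$$

Here $|\zeta|\le3$, $\mathbb E\zeta\le pw^2/a$ and $\mathbb E\zeta^2\le(2pw^2+8pg^2)/a$. Using $e^u\le1+u+u^2$ for $u\le1$, and then $pw^2/a\le\ln a$, we obtain

$$\mathbb E\,e^{\Delta/8}\le\exp\Big(\frac5{32}\cdot\frac{pw^2}a\Big)\le\exp\Big(\frac5{32}\ln a\Big).$$

The terms $\ln a$ sum to the final value of $\ln\det V$, which is at most $3\gamma$. Apply Markov's inequality to $\exp\sum(\Delta/8-\frac5{32}\ln a)$. With probability at least $1-e^{-\ell}$, it gives $\sum\Delta\le4\gamma+8\ell$.

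The potential is nonnegative, so on this event the number of repairs is at most

$$\frac{M^2+8\ell+4\gamma}{\alpha^2}\le\frac{8\bar M^2+4\gamma}{9\bar M^2+9\nu^2}\le\max\Big\{\frac89,\frac{4\gamma}{9\nu^2}\Big\}.$$

Being an integer, it is at most $m$. Some expert $e^*$ therefore coincides with $\mu$ throughout.

The scores of $e^*$ lie in $[r(s),r(s)+\omega_s]$, and $x^{e^*}$ maximizes the total score. Hence $\mathrm{opt}\le x^{e^*}\cdot(r+\omega)$, which is the claim. $\square$

### 5.3 Competing with the accurate expert

**LEMMA 5.** *With probability at least $1-2e^{-\ell}$, simultaneously for all $e\in\mathcal E$,*

$$\sum_t\bar D\le\frac{4\Lambda}\eta+24\eta vT+8\sum_t\bar B+4\sum_t(D_e-B_e).$$

*Proof.* We first bound the moments of $Z_e$. By Lemma 2,

$$\mathbb E_tZ_e=\langle G^{-1}f_e,\Sigma r\rangle=\bar D-D_e-\beta_e,\qquad\beta_e=\langle G^{-1}f_e,r\rangle/T.$$

Since $G\succeq I/T$, we have $|\beta_e|\le M\sqrt{v_e/T}$. Consequently $\beta_e^2\le v_e$ and $\eta|\beta_e|\le\eta^2v_e/2+\iota$, where $\iota=M^2/(2T)$.

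Lemma 2 also gives $\operatorname{Var}_tZ_e\le3\langle G^{-1}f_e,\Sigma G^{-1}f_e\rangle\le3v_e$. As $(\bar D-D_e)^2\le Q(\bar D+D_e)$, we get

$$\mathbb E_tZ_e^2\le5v_e+2Q(\bar D+D_e).$$

Put $u_e=\eta(\bar D-D_e)$ and $h_e=\eta^2Q(\bar D+D_e)$. Then $|u_e|\le1/20$, $u_e^2\le h_e\le1/200$, and

$$\mathbb E_t\,\chi(\pm\eta Z_e)\le\exp\big(\pm u_e+3\eta^2v_e+h_e+\iota\big).\tag{7}$$

*The total weight grows slowly.* We claim that

$$\mathbb E_tF_e\le e^{\iota}\big(1+u_e+12\eta^2v_e+4h_e+4\eta B_e\big).$$

In the second case of (6), the bracket is at least $1-0.05+0.6>3/2$. In the first case, (7) gives $\mathbb E_tF_e\le e^{\iota+u_e+c_e}$, where $c_e=6\eta^2v_e+h_e+2\eta B_e\le1/2$. The claim then follows from $e^{u_e+c_e}\le1+u_e+2u_e^2+2c_e$.

Now average over $\pi$. We have $\sum_e\pi_eu_e=0$ and $4\sum_e\pi_eh_e\le0.4\,\eta\bar D$. With Lemma 3,

$$\mathbb E_t\sum_e\pi_eF_e\le\exp\big(\iota+12\eta^2v+0.4\,\eta\bar D+4\eta\bar B\big).\tag{8}$$

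*Each weight grows with its advantage.* We claim that

$$\mathbb E_t[1/F_e]\le\exp\big(\iota-0.9\,\eta\bar D+2\eta(D_e-B_e)\big).\tag{9}$$

In the first case of (6), note that $\chi(u)\chi(-u)=1+u^4/4$, so $1/\chi(u)\le\chi(-u)$. Then (9) follows from (7) and $h_e\le\eta(\bar D+D_e)/20$. In the second case, the right side of (9) is at least $e^{-0.145}>2/3$.

*Combining the two.* Multiply (8) and (9) over rounds and apply Markov's inequality to the resulting supermartingales, with a union bound over $\mathcal E$ for (9). With probability at least $1-2e^{-\ell}$, the final weights satisfy, for every $e$,

$$\ln\sum_{e'}W_{e'}\le mL+\ell+\tfrac12M^2+12\eta^2vT+0.4\,\eta\sum_t\bar D+4\eta\sum_t\bar B,$$

$$-\ln W_e\le mL+\ell+\tfrac12M^2-0.9\,\eta\sum_t\bar D+2\eta\sum_t(D_e-B_e).$$

The left sides have a nonnegative sum. Adding the inequalities and dividing by $\eta/2$ proves the lemma. $\square$

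### 5.4 Proof of Theorem 1

**Widths.** Let $w_t=\sum_sX_s\sigma_s^2$. Round $t$ increases $\ln\det V$ by at least $\ln(1+w_t)\ge\frac12\min\{1,w_t\}$. Hence $\sum_t\min\{1,w_t\}\le6\gamma$.

At most $6\gamma$ rounds have $w_t>1$, and in those rounds $X\cdot\omega\le Q$. In the others, $X\cdot\omega\le2\alpha\sqrt{Qw_t}$. By Cauchy–Schwarz,

$$\sum_tX\cdot\omega\le6Q\gamma+2\alpha\sqrt{6TQ\gamma}.\tag{10}$$

**Realized and expected quantities.** The variables $\mathrm{opt}-X\cdot r$ and $X\cdot\omega$ lie in $[0,Q]$ and have conditional means $\bar D$ and $\bar B$. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Markov's inequality therefore shows that each of the following holds with probability at least $1-e^{-\ell}$:

$$\sum_t(\mathrm{opt}-X\cdot r)\le2\sum_t\bar D+Q\ell,\qquad\sum_t\bar B\le2\sum_tX\cdot\omega+2Q\ell.\tag{11}$$

**One tier.** Apply Lemma 5 to the expert of Lemma 4, and insert (10), (11) and the value of $\eta$. With probability at least $1-5e^{-\ell}=1-\delta/b$,

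$$\sum_t(\mathrm{opt}-X\cdot r)=O\Big(\sqrt{\Lambda vT}+\alpha\sqrt{TQ\gamma}+Q(\Lambda+\gamma)\Big).\tag{12}$$

Since $\nu^4=KL$ and $1\le K\le\gamma$, we have $\Lambda v\le3Q\gamma(\bar M^2+\nu^2)$ and $\Lambda\le\bar M^2+\gamma\sqrt L$. Thus (12) is

$$O\Big(\sqrt{TQ\gamma}\,(\bar M+\nu)+Q(\bar M^2+\gamma\sqrt L)\Big).$$

**All tiers.** Exactly $k-1$ items are removed before tier $k$ chooses. The $j$-th best item on its menu is therefore at least as relevant as $s_t^{[k-1+j]*}$. So the tier's value $\mathrm{opt}$ is at least the reward that the optimal list earns on the same positions. It follows that $R_T$ is at most the sum of the left sides of (12).

Take a union bound over the at most $b$ tiers and use $\sum_{k\in\mathcal K}kp(k)\le2P$. This proves the first bound. The second follows from $kp(k)\le P_k$, $|\mathcal K|\le1+\log_2b$ and (3). $\square$

## 6. PROOF OF THE LOWER BOUND

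The environment repeatedly hides one good candidate among $K$, using the Gaussian planting of [12]. For lists, we must also stop the learner from exploring cheaply in low positions. We therefore offer $k$ copies of each candidate, add safe items that make all exploration costly, and withdraw candidates that have been shown too often.

Let $K_0$ be a large absolute integer constant. Fix integers $k\le b$ and $K$ with

$$K_0\le K\le d-1,\qquad kK\le n-b.\tag{13}$$

We prove a lower bound of order $(dTP_k\sqrt K)^{1/2}$ and choose $k$ and $K$ at the end. In this section, $\asymp$ hides absolute constants, and $o(1)$ denotes a quantity that tends to zero as $K_0\to\infty$, uniformly in the other parameters. Symbols introduced here are local to this section.

### 6.1 Features and parameters

A context assigns to each item a vector $(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$ with $|x_0-\frac14|\le\frac18$ and $\|x'\|\le\frac12$. The kernel is the inner product of these vectors. For $\|\theta\|\le1/12$, the function

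$$r(x_0,x')=2x_0+6\langle\theta,x'\rangle$$

takes values in $[0,1]$ and has norm at most 3.

Form $\lfloor(d-1)/K\rfloor$ disjoint groups of $K$ coordinates of $\theta$, and set any remaining coordinates to zero. Each group is used for $\lfloor\sqrt K\rfloor$ *phases*. Let $H$ be the total number of phases. Each lasts $\lfloor T/H\rfloor$ rounds, and leftover rounds offer identical items. Put

$$q=\frac{\lfloor T/H\rfloor P_k}{K},\qquad N=\lceil5q\rceil,\qquad\rho=K^{-1/4},\qquad\lambda=\frac{\rho^2}{200},\qquad\tau_0^2=\frac\lambda{340\,q}.$$

Since $T\ge d^5$,

$$HK\asymp d\sqrt K,\qquad q\asymp\frac{TP_k}{d\sqrt K}=\Omega(d^{7/2}),\qquad q\ge P_k.\tag{14}$$

Draw the coordinates in the groups independently from $\mathcal N(0,\tau_0^2)$. Then $\mathbb E\|\theta\|^2\le d\tau_0^2=o(1)$.

### 6.2 A hidden Gaussian process

We define a process that does not involve the learner. It keeps a *record*, initially empty, and maintains the following invariant. Given the record, the groups are independent, and the current group $\theta'$ has law $\mathcal N(\hat\theta,\tau^2I_K)$ with $\tau$ deterministic.

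In a phase, let $h=(\theta'-\hat\theta)/\tau$ and $\epsilon=\tau K^{1/4}$. Draw $J$ uniformly from $\{1,\dots,K\}$ and independent vectors $g_1,\dots,g_K\sim\mathcal N(0,I_K)$. Define

$$u_a=\frac{g_a}{\sqrt K}\quad(a\ne J),\qquad u_J=\frac{\rho h+\sqrt{1-\rho^2}\,g_J}{\sqrt K},\qquad\mu_a=\tau\langle h,u_a\rangle.$$

Let $U$ be the matrix with rows $u_a$. Call the phase *active* if $\|U\|_{\rm op}\le3$ and $\|\hat\theta\|\le1/12$.

Draw independent standard normal variables $\xi_{a,l}$ for $a\le K$ and $l\ge1$. In an active phase, form the observations

$$W_{a,l}=\sqrt{2\pi}\,\mu_a-\xi_{a,l},\qquad l\le N.$$

Their information matrix for $h$ is

$$F=2\pi N\tau^2U^\top U\preceq108\pi q\tau_0^2I\preceq\lambda I.$$

In an inactive phase, let $W$ be empty and $F=0$. In both cases, form the further observation $W'=(\lambda I-F)^{1/2}h+\mathcal N(0,I_K)$ with fresh noise. Together,

$$(W,W')=Ah+\text{standard Gaussian noise},\qquad A^\top A=\lambda I,\tag{15}$$

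where $A$ is determined by the record and $U$. At the end of the phase, append $J,U,W,W'$ to the record.

Given the new record, $h$ is Gaussian with precision matrix $\big(1+\frac{\rho^2}{1-\rho^2}+\lambda\big)I$. This preserves the invariant. The scalar factor is at most $1+3/\sqrt K$, and a group is used at most $\sqrt K$ times. So in every phase,

$$\tau_0/5\le\tau\le\tau_0,\qquad\epsilon\asymp q^{-1/2}.\tag{16}$$

**LEMMA 6.** *In each phase the following hold.*

*(a) With probability $1-o(1)$, the phase is active, $\mu_J\ge3\epsilon/4$, and $\mu_a\le\epsilon/4$ for all $a\ne J$. Moreover, $\mathbb E|\mu_a|^3=O(\epsilon^3)$ for every $a$.*

*(b) Let $E\subseteq\{1,\dots,K\}$ be computed from the record before the phase, $U$, $W$ and independent coins. Then $\Pr(J\in E,\ |E|\le K/2)\le0.55$.*

*Proof.* (a) The matrix $\sqrt K\,U$ has independent standard normal entries. The operator norm of such a $K\times K$ matrix exceeds $2\sqrt K+x$ with probability at most $e^{-x^2/2}$ [7]. Also $\mathbb E\|\hat\theta\|^2\le\mathbb E\|\theta\|^2=o(1)$ by Jensen's inequality. So the phase is active with probability $1-o(1)$.

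Next, write

$$\mu_a/\epsilon=\mathbf 1\{a=J\}\,\|h\|^2/K+c_aK^{-3/4}\langle h,g_a\rangle,\qquad c_a\in\{1,\sqrt{1-\rho^2}\}.$$

With probability $1-o(1)$, the ratio $\|h\|^2/K$ is within $1/8$ of 1. Given such an $h$ and $J$, each last term is centered Gaussian with variance $O(K^{-1/2})$. All $K$ of them are then at most $1/8$ in absolute value, except with probability $2Ke^{-\Omega(\sqrt K)}$. The same formula gives the third-moment bound.

(b) Condition on the record before the phase. By (15),

$$O=A^\top(W,W')/\sqrt\lambda=\sqrt\lambda\,h+\mathcal N(0,I_K),$$

with noise independent of $(h,J,U)$. Given $U$, the component of $(W,W')$ orthogonal to the range of $A$ is independent of $(J,O)$. Thus $E$ is obtained from $(U,O)$ by a randomized rule that does not depend on $J$.

Let $\mathbb P_j$ be the law of $(U,O)$ given $J=j$. Let $\mathbb P_0$ be the product of its two marginals, which does not depend on $j$. Under $\mathbb P_j$, the only dependence is between $u_j$ and $O$. They form $K$ independent Gaussian pairs, each with squared correlation $\rho^2\lambda/(1+\lambda)$. Hence

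$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=-\frac K2\ln\Big(1-\frac{\rho^2\lambda}{1+\lambda}\Big)\le K\rho^2\lambda=\frac1{200}.$$

By Pinsker's inequality, the total variation distance is at most $1/20$. Finally, the average over $j$ of $\mathbb P_0(j\in E,\ |E|\le K/2)$ is at most $1/2$. $\square$

### 6.3 The environment

**Items.** A *safe* item has feature $(\frac14+\frac\epsilon4,0)$ and relevance $\frac12+\frac\epsilon2$. In an inactive phase, all items are safe. In an active phase, candidate $a$ has feature

$$\Big(\tfrac14-\tfrac12\langle\hat\theta,u_a\rangle,\ u_a/6\Big),$$

with $u_a$ placed in the current group. This feature is admissible, and its relevance is $\frac12+\mu_a$.

The environment offers $k$ copies of each candidate, and all other items are safe. By (13), there are at least $b$ safe items. The *exposure* of a candidate is the sum of $p(i)$ over all displays of its copies in the phase. After the round in which its exposure reaches $q$, the candidate is *withdrawn*, and its copies are replaced by safe items. No exposure exceeds $q+P_k\le2q$.

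**Clicks.** Slot $i$ is examined independently with probability $p(i)$, and unexamined slots are not clicked. An examined safe item is clicked by an independent coin with bias equal to its relevance. The $l$-th examination of candidate $a$ in the phase yields a click if

$$\Phi(\xi_{a,l})\le\tfrac12+\mu_a,$$

where $\Phi$ is the standard normal distribution function.

Fix any $\theta$ with $\|\theta\|\le1/12$. Each examination uses a variable that is independent of everything observed so far. So the clicks are conditionally independent Bernoulli variables satisfying (2). The next context has a conditional law given $\theta$ and the observed history, so this is an adaptive environment in the sense of Section 3.

**A surrogate run.** To apply Lemma 6(b), we run the learner a second time with the same random variables. In this run, the $l$-th examination of candidate $a$ yields a click if $l\le N$ and $W_{a,l}\ge0$.

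**LEMMA 7.** *The real and surrogate runs coincide in all rounds with probability $1-o(1)$.*

*Proof.* We have

$$\big|\Phi(\sqrt{2\pi}\mu)-\tfrac12-\mu\big|=\Big|\int_0^\mu(e^{-\pi x^2}-1)\,dx\Big|\le2|\mu|^3.$$

By Lemma 6(a), (14) and (16), the probability that the two click rules disagree on some entry with $l\le N$, in some phase, is

$$O(HKNq^{-3/2})=O(d^{3/2}/\sqrt q)=o(1).$$

It remains to exclude the use of entries with $l>N$. Let $N_a$ be the number of examinations of candidate $a$ in a phase of the surrogate run. A display at position $i$ multiplies the conditional mean of $2^{N_a}$ by $1+p(i)\le e^{p(i)}$. The total exposure is at most $2q$, so $\mathbb E2^{N_a}\le e^{2q}$. Hence $\Pr(N_a>N)\le e^{-q}$, and a union bound over the $HK$ candidates finishes the proof. $\square$

### 6.4 Proof of Theorem 2

Fix a phase, and let $E$ be the set of candidates whose exposure reaches $q$ in the surrogate run. Lemma 6(b) applies to $E$. Thus, with probability at least $0.45-o(1)\ge0.4$, all of the following hold:

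- $\|\theta\|\le1/12$, and the two runs coincide;
- the event of Lemma 6(a) occurs;
- either $J\notin E$ or $|E|>K/2$.

Work on this event. In a given round, let $X_J\le P_k$ be the exposure given to candidate $J$, and let $X_-$ be the exposure given to all other candidates.

While $J$ is available, compare the learner with the list that has $k$ copies of $J$ on top and safe items below. The regret of the round is at least

$$(P_k-X_J)(\mu_J-\epsilon/2)+X_-\,\epsilon/4\ \ge\ \tfrac\epsilon4\,(P_k-X_J+X_-).$$

After $J$ is withdrawn, comparison with the all-safe list gives regret at least $\epsilon X_-/4$.

If $J\notin E$, the regret of the phase is therefore at least $\frac\epsilon4(Kq-q)$. If $|E|>K/2$, it is at least $\frac\epsilon4(K/2-1)q$. Both are at least $\epsilon Kq/16$. Regret is nonnegative in every round, so summing over phases and using (14) and (16) gives

$$\mathbb E\big[R_T\,\mathbf 1\{\|\theta\|\le1/12\}\big]=\Omega(HK\sqrt q)=\Omega\Big(\sqrt{dTP_k\sqrt K}\Big).$$

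Some fixed $\theta$ with $\|\theta\|\le1/12$ has at least this expected regret.

It remains to choose $k$ and $K$. Let $C_0=2K_0$, let $k^*$ attain the maximum in $\Psi(d)$, and set

$$k=\min\{k^*,\lfloor n/(2K_0)\rfloor\},\qquad K=\min\{\lfloor n/(2k)\rfloor,\ d-1\}.$$

Since $n\ge2b$, condition (13) holds and $k\ge k^*/(2K_0)$. As $p$ is nonincreasing, $P_k\ge P_{k^*}/(2K_0)$. Also $K\ge\frac14\min\{n/k^*,d\}$. Hence $P_k\sqrt K\ge\Psi(d)/(4K_0)$, which proves the theorem. $\square$

## 7. DISCUSSION

**Comparison with CGPRANK.** Relative to (1), Theorem 1 replaces $\sqrt b/p(b)$ by $\sqrt P$, removes $e^{\gamma_b}$, and lowers the exponent of $\gamma$ in the leading term from $1$ to at most $3/4$. The additive term does not offset these gains. Because $R_T\le TP$, it can be replaced by $P\sqrt{T(M^2+\gamma)}$. If $M\ge1$ and $\kappa(x,x)=1$ at some point, then $e^{\gamma_b}\ge1+b$. For the smallest admissible $\gamma$, this quantity is then at most a constant times the first term of (1).

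**How much does a longer list help?** Suppose that $p\equiv1$ and $n\le bd$. Under the conditions of Corollary 3, the minimax regret per slot is

$$\frac{R_T}{Tb}=\Theta^*\Big(\frac{n^{1/4}}{b^{3/4}}\sqrt{\frac dT}\Big).$$

A gain of $b^{-1/2}$ from parallel exploration was identified in [21] for short lists and finitely many contexts. With adaptive contexts there is a further gain of $b^{-1/4}$, because a longer list leaves fewer items per slot among which a good one can hide.

**How do position effects enter?** If $p(i)\le1/\sqrt i$, then $P_k\le2\sqrt k$, so $\Psi(\gamma)\le2\sqrt n$. For bounded $M$, the leading term for the entire list is then $O^*(n^{1/4}\sqrt{T\gamma})$, whatever its length. For $p(i)=i^{-a}$ with $0\le a<1/2$ and $n\le d$, we have instead $\Psi(d)\asymp\sqrt n\,b^{1/2-a}$. In this regime, $1/\sqrt i$ is the decay rate at which the list size stops affecting the total regret.

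**Unknown horizon.** Restart TIERRANK on epochs of length $2^j$, $j\ge0$, with failure probabilities $\delta/(2(j+1)^2)$ and nondecreasing values of $\gamma$. The $O^*$ bound of Theorem 1 then holds for all $T$ simultaneously.

**Running time.** Each tier keeps up to $(2nT+1)^m$ experts. Choosing $\nu=\sqrt\gamma$ gives $m=0$, and hence a polynomial-time algorithm with one expert per tier. The derivation of (12) is unchanged. It yields regret $O^*\big(\sqrt{TP\gamma}\,(M+\sqrt\gamma)+P(M^2+\gamma)\big)$, with no dependence on $n$. This variant still removes $1/p(b)$ and $e^{\gamma_b}$, but it does not achieve the fourth root.

## 8. CONCLUSION

We have improved the regret guarantee for kernel-based top-N recommendation with known position effects and adaptive contexts. The new bound depends on the number of items, the list size and the position profile through the quantity $\Psi$. For linear kernels it is optimal up to logarithmic factors under the conditions of Corollary 3. Our lower bound does not cover short horizons, specific nonlinear kernels, or re-ranking with $n<2b$. In the last case, low positions may provide exploration at little cost, and a smaller regret may be possible.
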